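# When Do Dual Objectives Stabilize GAN Training? A Sharp Threshold for Singular Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual-objective GANs were proposed to stabilize training, but their guarantees assume an optimal discriminator. We study simultaneous gradient training of piecewise linear networks on a finite training set, without regularization. All loss pairs leave the same oscillations undamped at first order, and we show that the gap between the curvatures of the two losses decides their fate. When one layer of each network is trained with generic learning rates, the saturating $(\alpha_D,\alpha_G)$-GAN converges locally on every identifiable instance if and only if $\alpha_D<\alpha_G$. The rate $t^{-1/2}$ is exact. When all layers of overparameterized deep networks are trained, every sufficiently small $\alpha_D$ gives local convergence. We also find the threshold $\alpha_D/\alpha_G=2\sqrt2-2$ for a basin of attraction that is uniform over instances, and all pairs that converge globally in affine models. Without generic learning rates, there are cycles that no pair of losses can remove.

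## I. Introduction

A generative adversarial network (GAN) [1] fits a generator $G_\theta$ to a distribution $P_r$ with the help of a classifier $D_\omega=\sigma(f_\omega)$, where $\sigma$ is the sigmoid. In the original game, the generator maximizes the loss that the discriminator minimizes. In practice the two players often have different objectives, as in the non-saturating (NS) GAN [1] and the least squares GAN (LSGAN) [2].

Welfert *et al.* [3] made this choice tunable. Their $(\alpha_D,\alpha_G)$-GAN gives each player its own $\alpha$-loss [4],
$$\ell_\alpha(1,\hat y)=\ell_\alpha(0,1-\hat y)=\tfrac{\alpha}{\alpha-1}\big(1-\hat y^{1-1/\alpha}\big).$$
On a mixture of eight very narrow Gaussians, they observed that the zero-sum vanilla GAN can find the data and then lose it, whereas lowering $\alpha_D$ keeps the generator in place. Their theory, and its sequel [5], describe the divergence and the gradients that the generator sees against an optimal discriminator. This cannot explain a difference near the data, where smooth $f$-divergences agree to second order up to scale [6].

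Analyses of the dynamics do not explain it either. Nagarajan and Kolter [7] prove local exponential stability under support conditions that fail for singular data, such as a finite training set. Mescheder *et al.* [8] show that unregularized training can then cycle, and they restore convergence with a gradient penalty, as do Huang *et al.* [9]. Zero-sum games with a hidden bilinear structure can be recurrent [10], and the convergence theory for wide networks in [11] needs hidden strong convexity.

The closest earlier result is in [8]. For the Dirac-GAN, which has one data point and one scalar parameter per player, the NS vanilla flow converges slowly. We determine when this effect extends to neural networks, general training sets and general losses. Our contributions are as follows.

- With one trained layer per network, we give a necessary and sufficient condition for local convergence, the exact rate, and the effect of a finite step size (Theorem 1).
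- With all layers trained, we prove that a small enough $\alpha_D$ replaces the gradient penalty (Theorem 2). The networks need not be close to their linearizations.
- We show that zero-sum training can fail for all learning rates, and that every loss pair can fail when each player uses a single learning rate (Theorem 3). This yields the threshold $\alpha_D<\alpha_G$ (Corollary 1).
- We identify the pairs that have a uniform basin of attraction and those that converge globally (Theorem 4).

The tools are classical: normal forms and averaging [12], Lyapunov and Chetaev functions [13], and the length argument of Łojasiewicz [14]. The main new steps are an identity that fixes the sign of the nonlinear damping, and a bound on the drift of the weights along the manifold of solutions.

## II. Main Results

### A. Training Near the Data

The players minimize
$$L_D=\mathbb E_{P_r}\phi(-f_\omega(X))+\mathbb E_{P_{G_\theta}}\phi(f_\omega(X)),\qquad L_G=-\mathbb E_{P_{G_\theta}}\psi(f_\omega(X)),$$
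where $\phi,\psi$ are smooth and $\phi'(0)=\psi'(0)=1$. The game is zero-sum when $\psi=\phi$. Put
$$\beta=\phi''(0),\qquad \gamma=\psi''(0),\qquad \Delta=\beta-\gamma .$$
We assume $\beta>0$ and call $\Delta$ the *curvature gap*.

Up to a constant factor, which we absorb in the learning rates, $\alpha$-loss corresponds to
$$\phi_\alpha(0)=0,\qquad \phi_\alpha'(t)=4\sigma(t)\sigma(-t)\,(2\sigma(-t))^{-1/\alpha}.\tag{1}$$
The $(\alpha_D,\alpha_G)$-GAN has $\phi=\phi_{\alpha_D}$, and we take $\alpha_D<\infty$. Its saturating version has $\psi=\phi_{\alpha_G}$, and its NS version has $\psi(t)=-\phi_{\alpha_G}(-t)$. Hence $\beta=1/(2\alpha_D)$ and
$$\Delta^{\rm sat}=\frac1{2\alpha_D}-\frac1{2\alpha_G},\qquad \Delta^{\rm NS}=\frac1{2\alpha_D}+\frac1{2\alpha_G}.\tag{2}$$

*Training* means the flow $\dot\theta=-\nabla_\theta L_G$, $\dot\omega=-\nabla_\omega L_D$. Each parameter may have its own positive learning rate, which we absorb by rescaling that parameter.

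There are finitely many data points $x_i$ and latent points $z_i$, with common weights $p_i>0$. From now on $\mathbb E$ is the weighted average over $i$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The Euclidean norm is $|\cdot|$.

Both networks have piecewise linear activations. We work near parameters at which no preactivation at a $z_i$ or an $x_i$ lies on a kink. There,
$$G_\theta(z_i)=x_i+y_i(\theta),\qquad f_\omega(x_i+y)=a_i(\omega)+w_i(\omega)^{\mathsf T}y\quad\text{for small }y.$$
A *solution* is such a parameter pair with $y=0$, $a=0$ and $w=0$. Thus the generator reproduces the data and $D_\omega=1/2$ near the data, as assumed in [8]. We consider two cases.

- **Affine case.** The maps $\theta\mapsto y$ and $\omega\mapsto(a,w)$ are affine near the solution. This holds at any depth if one layer of each network is trained.
- **Overparameterized case.** All layers are trained, and both maps have surjective Jacobians at the solution. For a discriminator without biases, $a_i=w_i^{\mathsf T}x_i$, and we require this only of $\omega\mapsto w$.

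Choose linear coordinates $q$ on the range of $y$ and $v$ on the range of $(a,w)$, so that the Jacobian of $\xi=(q,v)$ has orthonormal rows at the solution. Then $|\xi|$ measures the total error. For some fixed vectors $A_i$ and matrices $B_i$, the logits at the real and generated points are exactly
$$a_i=v^{\mathsf T}A_i,\qquad u_i=a_i+s_i(\xi),\qquad s_i(\xi)=v^{\mathsf T}B_iq.\tag{3}$$

Let $\bar B=\mathbb EB_i$, $S\xi=(\bar B^{\mathsf T}v,-\bar Bq)$ and $\mathcal A\xi=(a_i)_i$. The linearized flow has matrix
$$J=S-2\beta\mathcal A^*\mathcal A .$$
The first term is a rotation. The second damps only what changes the logits on the data.

The *blind subspace* $\mathcal Z$ is the largest $S$-invariant subspace of $\ker\mathcal A$. If $\mathcal Z=\{0\}$, then $J$ is stable for every loss pair. Otherwise linearization decides nothing. We need three more notions.

- The solution is *identifiable* if $\ker S\cap\ker\mathcal A=\{0\}$. Since $v^{\mathsf T}\bar Bq=\mathbb E\,w_i^{\mathsf T}y_i$, this holds whenever $y$ and $w$ have surjective Jacobians.
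- A *silent orbit* is a curve $e^{tS}\zeta$, with $0\ne\zeta\in\mathcal Z$, on which every $s_i$ vanishes. All logits are zero along it.
- Let $\Pi$ be the orthogonal projection onto $\{v:v^{\mathsf T}A_i=0\ \forall i\}$. The solution is *nonresonant* if, for each of $\bar B$ and $\Pi\bar B$, the nonzero singular values are distinct and none is the sum of two, possibly equal, others.

**Lemma 1.** *A given solution is nonresonant for almost every vector of generator learning rates. An identifiable nonresonant solution has no silent orbit.*

The proof is in Appendix A. We say that training *converges locally* if, for each neighborhood of the solution, all orbits that start close enough stay in that neighborhood and converge to a solution.

### B. The Stability Threshold

**Theorem 1.** *Consider the affine case with $\mathcal Z\neq\{0\}$ and $\Delta\ne0$. Training converges locally if and only if $\Delta>0$ and there is no silent orbit. If there is no silent orbit, there are $r,C>0$ with the following properties.*

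1. *If $\Delta>0$ and $|\xi(0)|\le r$, then*
$$|\xi(t)|^2\le\frac{C}{|\xi(0)|^{-2}+t}.\tag{4}$$
*On a nonempty open set of initial points, $\liminf_{t\to\infty} t|\xi(t)|^2>0$.*
2. *Consider simultaneous gradient descent with step size $\tau$ and arbitrary gradient errors of norm at most $\varepsilon|\xi|$, where $\tau+\varepsilon$ is small. If $\Delta>0$, every run starting in $|\xi|\le r$ has $\limsup|\xi|^2\le C(\tau+\varepsilon)$. If $\Delta<0$, some initial point with $|\xi|^2\le C(\tau+\varepsilon)$ is driven out of that ball.*

*Proof sketch.* A blind oscillation produces logits of second order in its amplitude. Its energy changes at rate $-\Delta\langle u,s\rangle$ to leading order. This quantity has no fixed sign, because the damped modes respond to the oscillation. Their own energy balance shows that its time average equals that of $-\Delta(\|a\|^2+\|u\|^2)$. See Appendix B.

Note that
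$$\|a\|^2+\|u\|^2\ge\tfrac12\|s\|^2=\tfrac12\mathbb E\big(\nabla f_\omega(x_i)^{\mathsf T}y_i\big)^2 .$$
A positive gap therefore acts like a gradient penalty in the direction of the generator's current error.

Part 2 also covers small perturbations of the $A_i$ and $B_i$. The threshold thus matters for nearly singular data too, where the linear damping is positive but weak.

### C. Training All Layers

With all layers trained, the tangent kernels change and the weights can drift along the manifold of solutions. The drift has order $|\xi|^2$, which (4) does not make integrable. We show that it is finite nonetheless.

The *lazy rescaling* [15] by $\rho\geq1$ replaces $G_\theta$ with $G_{\theta^*}+\rho(G_{\theta^*+(\theta-\theta^*)/\rho}-G_{\theta^*})$, and likewise $f_\omega$. Here $(\theta^*,\omega^*)$ is the solution.

**Theorem 2.** *For every nonresonant solution in the overparameterized case, there is a finite $\kappa\ge0$, independent of the losses, such that training converges locally at the rate (4) whenever*
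$$\min\{\beta,\Delta\}>\kappa .$$
*In particular, for each $\alpha_G$, both versions of the $(\alpha_D,\alpha_G)$-GAN converge locally for all sufficiently small $\alpha_D$.*

*Under lazy rescaling, $\kappa=O(1/\rho)$. If $\mathcal Z\ne\{0\}$ and the losses are fixed with $\Delta\ne0$, then for all large $\rho$ training converges locally if and only if $\Delta>0$.*

*Proof sketch.* The curvature of the networks changes the averaged energy balance by an amount that is bounded uniformly in the losses. A mode with linear damping $\delta$ causes a mean drift of order $\sqrt\delta$ times its energy. The total drift is then at most a constant times the initial amplitude. See Appendix C.

### D. Two Obstructions

Let the generator end in a linear layer, $G_\theta(z_i)=V\Psi_i$, where $\Psi_i$ may include a constant feature. Let the discriminator begin with $x\mapsto Wx+b$. Write $g_i$ for the gradient of the logit with respect to the output of that layer, at $x_i$.

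**Theorem 3.**

1. *Suppose one coordinate vanishes on all data points, only $V,W,b$ are trained, and the families $(\Psi_i)$ and $(g_i)$ are each linearly independent. For all learning rates, the solution is identifiable and $\mathcal Z\ne\{0\}$. If $\psi=\phi$, it has a neighborhood within which almost no orbit converges, and which gradient descent leaves from almost every initial point, for every step size. Such ReLU networks exist whenever the $x_i$ are distinct and the $z_i$ are distinct.*
2. *Suppose two coordinates vanish on all data points, the corresponding rows of $V$ and columns of $W$ are zero at the solution, and $\mathbb E\,g_i\Psi_i^{\mathsf T}\neq0$. Let all layers be trained, with one learning rate per player. For every loss pair there are periodic orbits of every amplitude around the solution. Along them $P_{G_\theta}\neq P_r$, although $D_\omega=1/2$ at all real and generated points.*

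The proof is in Appendix D. Part 1 uses a relative of the layer balancing laws of [16].

**Corollary 1.** *The $(\alpha_D,\alpha_G)$-GAN converges locally at every identifiable solution of the affine case, for almost every vector of generator learning rates, if and only if it is non-saturating or $\alpha_D<\alpha_G$.*

*Proof.* By (2), the condition says that $\Delta>0$. It is sufficient by Lemma 1 and Theorem 1, or by linearization if $\mathcal Z=\{0\}$. The instances of Theorem 3(1) show that it is necessary. If $\Delta=0$, then $\psi=\phi$ and that theorem applies. If $\Delta<0$, Theorem 1 applies. ∎

### E. The Basin of Attraction

Theorem 1 and the next result use only (3). They remain valid when $i$ ranges over any probability space and $A_i,B_i$ are bounded.

Call a model *globally affine* if (3) holds for all parameters, with $q$ and $v$ affine in them. An example is a conditional GAN that learns a realizable deterministic map $z\mapsto x$, with a generator linear in $\theta$ and a logit linear in $\omega$ and affine in $x$. Both may use arbitrary bounded features of $z$. The data then lie on a graph, so they are singular even when $z$ is continuous.

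A loss pair has a *uniform basin* if there is $b>0$, depending only on the losses, with the following property. In every affine model without silent orbits, training converges to a solution from each ball $|\xi|\le r$ on which (3) holds and all logits lie in $[-b,b]$.

**Theorem 4.** *Let $r_*=2\sqrt2-2$ in the saturating case and $r_*=2\sqrt2+2$ in the NS case.*

1. *The $(\alpha_D,\alpha_G)$-GAN has a uniform basin if $\alpha_D/\alpha_G<r_*$, and has none if $\alpha_D/\alpha_G>r_*$.*
2. *It converges to a solution from every initial point, in every globally affine model without silent orbits, if and only if it is non-saturating and $\alpha_D\le\alpha_G\le1$.*

*Proof sketch.* The derivative of $|\xi|^2/2$ is $\mathbb EH(a_i,u_i)$, where
$$H(a,u)=a\phi'(-a)-u\phi'(u)+(u-a)\psi'(u).\tag{5}$$
If $H$ is negative away from the origin, training converges. Any point where $H$ is positive can be turned into a spurious equilibrium. See Appendix E.

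## III. Illustration of Results

### A. One Data Point

The Dirac-GAN has data point $0$, generated point $q$ and logit $v^{\mathsf T}x$. Its flow is
$$\dot q=\psi'(v^{\mathsf T}q)\,v,\qquad \dot v=-\phi'(v^{\mathsf T}q)\,q .$$
On the line, the calculation in Appendix B gives $q^2+v^2\sim4/(\Delta t)$ for small initial errors and $\Delta>0$.

In the plane, $\det(q,v)$ is conserved for every loss pair, so almost no orbit converges. The convergence of the NS loss found in [8] thus fails already in two dimensions. Giving the two coordinates of $q$ different learning rates removes the silent orbits, and Theorem 1 then gives local convergence for every $\Delta>0$.

### B. Common Loss Pairs

The table lists the guarantees over affine models without silent orbits. For LSGAN with 0–1 coding, centering the output gives $\phi'(t)=1+t$ and $\psi'(t)=1-t$, so $H=-a^2+au-2u^2$.

| Losses | Local | Uniform basin | Global |
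|---|---|---|---|
| Saturating, $\alpha_D\ge\alpha_G$ (includes vanilla) | no | no | no |
| Saturating, $2\sqrt2-2<\alpha_D/\alpha_G<1$ | yes | no | no |
| Saturating, $\alpha_D/\alpha_G<2\sqrt2-2$ | yes | yes | no |
| NS, $\alpha_D\le\alpha_G\le1$ (includes NS vanilla) | yes | yes | yes |
| Other NS pairs with $\alpha_D/\alpha_G<2\sqrt2+2$ | yes | yes | no |
| NS, $\alpha_D/\alpha_G>2\sqrt2+2$ | yes | no | no |
| LSGAN | yes | yes | yes |

In the saturating ring experiment of [3] with $\alpha_G=1$, the failure rate is 30% at $\alpha_D=1$, 8% at $\alpha_D=0.8$ and 5% at $\alpha_D=0.5$. The only tabulated pair with $\alpha_D>\alpha_G$ has the highest failure rate, 49%. The agreement with our results is only qualitative. Those runs use Adam and minibatches, and they show little effect from raising $\alpha_G$ above 1.

## IV. Concluding Remarks

On singular data, dual objectives supply a nonlinear damping whose sign is that of the curvature gap. It can replace a gradient penalty, at the cost of a polynomial rate and the need to break rotational symmetries.

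Our results for ReLU networks are local. With all layers trained, we have proved that the threshold is exactly $\Delta=0$ only in the lazy limit. Orbits that cross activation boundaries, minibatch noise and adaptive optimizers remain to be analyzed.

## Appendix A: Proof of Lemma 1

Let $\Gamma$ be the diagonal matrix of generator learning rates. Then $\bar B\bar B^{\mathsf T}=C\Gamma C^{\mathsf T}$, where $C$ is the mixed derivative of $\mathbb Eu_i$ in $v$ and the unscaled $\theta$. Let $\lambda_1,\dots,\lambda_m$ be the $m=\operatorname{rank}C$ largest eigenvalues of this matrix. The expression
$$\prod_{j\ne k}(\lambda_j-\lambda_k)\prod_{j,k,l}\big((\lambda_j-\lambda_k-\lambda_l)^2-4\lambda_k\lambda_l\big)$$
is symmetric in the $\lambda_j$, so it is a polynomial in $\Gamma$. For positive $\lambda_j$, it vanishes exactly at a resonance.

This polynomial is not zero. Take $m$ independent columns of $C$ and give them positive rates one at a time, each much smaller than the last. Give the other columns rate zero. Each step creates one small positive eigenvalue and barely moves the earlier ones. Consecutive eigenvalues can therefore be given ratios above 4, which excludes resonance. The same argument applies to $\Pi C$, since $\Pi$ does not depend on $\Gamma$. This proves the first claim.

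For the second claim, let $R(q,v)=(q,-v)$. It anticommutes with $S$ and preserves $\ker\mathcal A$, so it preserves $\mathcal Z$. Hence $\mathcal Z$ is the product of a $q$-space and a $v$-space. By identifiability, $\bar B$ and $\bar B^{\mathsf T}$ map these bijectively onto each other. In bases of singular vectors, an orbit of $S$ in $\mathcal Z$ is
$$q_j=r_j\sin(\nu_jt+\varphi_j),\qquad v_j=r_j\cos(\nu_jt+\varphi_j).\tag{6}$$
The $\nu_j>0$ are singular values of both $\bar B$ and $\Pi\bar B$, and they are distinct.

Write $\operatorname{av}$ for the average over $t\in\mathbb R$. Since $\mathbb Es_i=\sum_j\nu_jq_jv_j$,
$$\operatorname{av}\|s\|^2\ge\operatorname{av}(\mathbb Es_i)^2=\tfrac18\sum_j\nu_j^2r_j^4 .\tag{7}$$
This is positive on every nonzero orbit. ∎

## Appendix B: Proof of Theorem 1

**The vector field.** In the affine case $\dot\xi=F(\xi)$, and the displacement of the parameters is a linear function of that of $\xi$. Differentiating the losses gives
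$$F(\xi)=S\xi+\mathcal A^*\big(\phi'(-a)-\phi'(u)\big)+\Big(\mathbb E(\psi'(u_i)-1)B_i^{\mathsf T}v,\ -\mathbb E(\phi'(u_i)-1)B_iq\Big).\tag{8}$$
On a silent orbit $F=S\xi$. All multiples of such an orbit therefore solve the training equation, and local convergence fails. Assume from now on that there is no silent orbit.

Both $\mathcal Z$ and $\mathcal Z^\perp$ are $J$-invariant, $J=S$ on $\mathcal Z$, and the range of $\mathcal A^*$ lies in $\mathcal Z^\perp$. If $Je=\lambda e$ with $|e|=1$, then $\operatorname{Re}\lambda=-2\beta\|\mathcal Ae\|^2$. This vanishes only if $e$ lies in the complexification of $\mathcal Z$. So all eigenvalues of $J$ on $\mathcal Z^\perp$ have negative real part. Choose $P\succ0$ on that space with $J^{\mathsf T}P+PJ=-I$.

For $\xi_1\in\mathcal Z$ and any $\xi_2$, put $s=s(\xi_1)$, $a_2=\mathcal A\xi_2$ and $u_2=a_2+s$. Here the subscripts denote orders of expansion. At $\epsilon\xi_1+\epsilon^2\xi_2$, the logits are $\epsilon^2a_2$ and $\epsilon^2u_2+O(\epsilon^3)$. By (8),
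$$F(\epsilon\xi_1+\epsilon^2\xi_2)=\epsilon S\xi_1+\epsilon^2F_2+\epsilon^3F_3+O(\epsilon^4),$$
where
$$F_2=S\xi_2-\beta\mathcal A^*(a_2+u_2)=J\xi_2-\beta\mathcal A^*s,\qquad \xi_1\cdot F_3=-\Delta\langle u_2,s\rangle.\tag{9}$$
We will also use the identity
$$\langle u_2,s\rangle=\|a_2\|^2+\|u_2\|^2-\langle a_2,a_2+u_2\rangle .\tag{10}$$

**Separating the damped modes.** Define the quadratic map $h:\mathcal Z\to\mathcal Z^\perp$ by
$$h(\zeta)=-\beta\int_0^\infty e^{tJ}\mathcal A^*s(e^{-tS}\zeta)\,dt .$$
It satisfies $Dh(\zeta)S\zeta=Jh(\zeta)-\beta\mathcal A^*s(\zeta)$.

Write $\xi=\zeta+h(\zeta)+\eta$ with $\zeta\in\mathcal Z$ and $\eta\in\mathcal Z^\perp$, and let $\mathcal E=|\eta||\xi|+|\zeta|^3$. Then (9) gives
$$\dot\zeta=S\zeta+O(\mathcal E),\qquad\dot\eta=J\eta+O(\mathcal E),$$
$$\tfrac{d}{dt}\tfrac12|\zeta|^2=Q(\zeta)+O(|\eta||\xi|^2+|\zeta|^5).$$
Here $Q=-\Delta\langle u_2,s\rangle$ is a quartic form, evaluated at $\xi_1=\zeta$, $\xi_2=h(\zeta)$.

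**The sign of the average.** Let $\xi_1(t)=e^{tS}\zeta$ and $\xi_2(t)=h(\xi_1(t))$. Then $\xi_2$ is bounded and $\dot\xi_2=F_2$, so
$$0=\operatorname{av}\,\xi_2\cdot\dot\xi_2=-\beta\operatorname{av}\langle a_2,a_2+u_2\rangle .$$
By (10), the average $\bar Q(\zeta)=\operatorname{av}Q(e^{tS}\zeta)$ satisfies
$$-\bar Q/\Delta=\operatorname{av}\big(\|a_2\|^2+\|u_2\|^2\big)\ge\tfrac12\operatorname{av}\|s\|^2\ge c_0|\zeta|^4\tag{11}$$
for some $c_0>0$. For the last inequality, $\operatorname{av}\|s\|^2$ is a quartic form in $\zeta$. It is positive for $\zeta\neq0$, because a nonnegative trigonometric polynomial with mean zero vanishes identically, which would give a silent orbit.

**Lyapunov functions.** The group $e^{tS}$ acts on quartic forms by isometries of the $L^2$ norm on the unit sphere. Its generator is therefore skew, and time averaging is the orthogonal projection onto its kernel. Hence $Q-\bar Q=D\chi(\zeta)S\zeta$ for some quartic form $\chi$. Set
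$$\mathcal L_\pm=\tfrac12|\zeta|^2-\chi(\zeta)\pm M\eta^{\mathsf T}P\eta .$$
Then
$$\dot{\mathcal L}_\pm=\bar Q(\zeta)\mp M|\eta|^2+O(|\eta||\xi|^2+|\zeta|^5)+M\,O(|\eta|\mathcal E).\tag{12}$$
Choose $M$ large and then the neighborhood small. By Young's inequality, the errors are at most $\frac12(c_0|\Delta||\zeta|^4+M|\eta|^2)$. Also, $\mathcal L_+$ is comparable to $|\xi|^2$, and $\mathcal L_-\le|\xi|^2$.

If $\Delta>0$, then $\dot{\mathcal L}_+\le-c\mathcal L_+^2$. This proves local convergence and (4). Moreover, $|\zeta|^4\le C(\mathcal L_-^2+|\eta|^4)$, so (12) gives $\dot{\mathcal L}_-\ge-C'\mathcal L_-^2$ in a small neighborhood. Thus $\liminf t|\xi|^2>0$ whenever $\mathcal L_-$ is initially positive.

If $\Delta<0$, then $\dot{\mathcal L}_-\ge c|\xi|^4$. Every orbit that starts with $\mathcal L_->0$ leaves the neighborhood, and such initial points exist arbitrarily close to $0$.

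**Finite steps.** One step changes $\mathcal L_\pm$ by $\tau\dot{\mathcal L}_\pm+O(\tau(\tau+\varepsilon)|\xi|^2)$.

If $\Delta>0$, the change in $\mathcal L_+$ is at most $-\tau\mathcal L_+(c\mathcal L_+-C(\tau+\varepsilon))$. So $\mathcal L_+$ decreases geometrically while it exceeds $2C(\tau+\varepsilon)/c$. Once below that level, it never exceeds twice that level.

If $\Delta<0$, the change in $\mathcal L_-$ is at least $\tau|\xi|^2(c|\xi|^2-C(\tau+\varepsilon))$. Start with $\eta=0$ and $\mathcal L_-=2C(\tau+\varepsilon)/c$. Then $\mathcal L_-$ grows geometrically until the run leaves the neighborhood. ∎

## Appendix C: Proof of Theorem 2

Near the given solution, the solutions form the product manifold $\{q=0\}\times\{v=0\}$. Let $\mu$ be a product chart on it, centered at the solution and composed with the nearest-point projection. In the coordinates $(\xi,\mu)$, training reads
$$\dot\xi=K(\xi,\mu)F(\xi),\qquad\dot\mu=N(\xi,\mu)F(\xi),\tag{13}$$
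with $F$ as in (8), $K=D\xi\,D\xi^{\mathsf T}$ and $N=D\mu\,D\xi^{\mathsf T}$. We have $K(0,0)=I$ and $N(0,\mu)=0$. Both matrices are block diagonal, and each player's block depends only on that player's variables.

The solution is identifiable, so (6) and (7) apply. Constants may depend on the losses, except in Step 4.

**Step 1: Damping controls drift.** The linearization in $\xi$ at $(0,\mu)$ is $J_\mu=K_\mu J$, where $K_\mu=K(0,\mu)$. For small $\mu$, the simple eigenvalues $\mathrm i\nu_j$ continue smoothly to eigenvalues $\lambda_j(\mu)$ with eigenvectors $e_j(\mu)$. Apart from these and their conjugates, the spectrum stays in the open left half-plane. From $Je_j=\lambda_jK_\mu^{-1}e_j$ we get
$$\delta_j(\mu):=-\operatorname{Re}\lambda_j=\frac{2\beta\|\mathcal Ae_j\|^2}{e_j^*K_\mu^{-1}e_j}.$$
Thus $0\le\delta_j=O(|\mu|^2)$ and $\mathcal Ae_j=O(\sqrt{\delta_j})$.

The reflection $R$ commutes with $K_\mu$, anticommutes with $S$, and satisfies $\mathcal AR=-\mathcal A$. Hence $(J_\mu-\lambda_j)R\bar e_j=O(\sqrt{\delta_j})$. Since $\lambda_j$ is simple and uniformly isolated,
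$$R\bar e_j=c_je_j+O(\sqrt{\delta_j})\quad\text{for some }|c_j|=1.\tag{14}$$

The quadratic part of $\dot\mu$ is $\mathcal B(\xi,J_\mu\xi)$, where $\mathcal B(\xi,\xi')=D_\xi N(0,\mu)[\xi]K_\mu^{-1}\xi'$. Substitute $\xi=\sum_j(\zeta_je_j+\bar\zeta_j\bar e_j)$. The coefficient of $|\zeta_j|^2$ is
$$b_j=\lambda_j\mathcal B(\bar e_j,e_j)+\bar\lambda_j\mathcal B(e_j,\bar e_j).$$
The block structure gives $\mathcal B(R\xi,R\xi')=\mathcal B(\xi,\xi')$. By (14) and its conjugate, $\mathcal B(\bar e_j,e_j)=\mathcal B(e_j,\bar e_j)+O(\sqrt{\delta_j})$. Since $\lambda_j+\bar\lambda_j=-2\delta_j$, we obtain
$$|b_j(\mu)|\le C\sqrt{\delta_j(\mu)}.\tag{15}$$

**Step 2: Normal form.** Split $\xi$ into the coordinates $\zeta_j$ and coordinates $\eta$ on the stable subspace of $J_\mu$. Normalize $|e_j(0)|^2=1/2$, so that $|\zeta|$ is the Euclidean norm on $\mathcal Z$ when $\mu=0$. Since $\dot\mu=O(|\xi|^2)$, the dependence of this splitting on $\mu$ affects only terms of degree at least three.

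Next we remove terms quadratic in $\zeta,\bar\zeta$. Along the linear flow, such a monomial grows with an exponent $\lambda$ that equals $\mathrm i(\pm\nu_k\pm\nu_l)$ at $\mu=0$. It is removed from an equation by subtracting a multiple of it from the corresponding variable. This requires the following divisions.

- In the $\zeta_j$ equation we divide by $\lambda-\lambda_j$, which is nonzero by nonresonance.
- In the $\eta$ equation we invert $\lambda-J_\mu$ on the stable subspace.
- In the $\mu$ equation we divide by $\lambda$, which is nonzero except for the monomials $|\zeta_j|^2$.

The coefficients are smooth in $\mu$, so this is a smooth change of coordinates. Keep the same letters for the new coordinates, and write $J^{\rm s}_\mu$ for the stable block. Then
$$\dot\zeta_j=\lambda_j(\mu)\zeta_j+O(\mathcal E),\qquad\dot\eta=J^{\rm s}_\mu\eta+O(\mathcal E),\qquad\dot\mu=\sum_jb_j(\mu)|\zeta_j|^2+O(\mathcal E).\tag{16}$$
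Consequently there is a quartic form $Q$ such that
$$\tfrac{d}{dt}\tfrac12|\zeta|^2=-\sum_j\delta_j|\zeta_j|^2+Q(\zeta)+O\big(|\eta||\xi|^2+|\zeta|^5+|\mu||\zeta|^4\big).\tag{17}$$

**Step 3: A formula for $\bar Q$.** We evaluate the average of $Q$ on an approximate orbit, written in the coordinates of (13). Let $\xi_1(t)$ be an orbit (6) of unit norm, and put $K_1=D_\xi K(0,0)[\xi_1]$.

The entries of $s(\xi_1)$, $K_1\dot\xi_1$ and $D_\xi N(0,0)[\xi_1]\dot\xi_1$ are combinations of $v_jq_k$, $q_j\dot q_k$ and $v_j\dot v_k$. By (6), these have mean zero. They therefore contain only nonzero frequencies $\nu=\pm\nu_j\pm\nu_k$, and $\mathrm i\nu-J$ is invertible for each of them. So there are trigonometric polynomials $\xi_2,\mu_2$ with these frequencies such that
$$\dot\xi_2=J\xi_2-\beta\mathcal A^*s+K_1\dot\xi_1,\qquad\dot\mu_2=D_\xi N(0,0)[\xi_1]\dot\xi_1 .\tag{18}$$

By (9), the curve $(\epsilon\xi_1+\epsilon^2\xi_2,\epsilon^2\mu_2)$ solves (13) up to $O(\epsilon^3)$, uniformly in $t$. The $\xi$-component of the vector field minus the velocity of the curve is
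$$\epsilon^3(F_3+K_1F_2+K_2\dot\xi_1)+O(\epsilon^4),\qquad K_2=DK[\xi_2,\mu_2]+\tfrac12D^2_\xi K[\xi_1,\xi_1].$$

In the coordinates of Step 2, the curve has $\zeta=\epsilon\xi_1+O(\epsilon^2)$ and $\mu,\eta=O(\epsilon^2)$. By (16), $\dot\eta=J_0^{\rm s}\eta+O(\epsilon^3)$. Since $\eta$ is bounded on $\mathbb R$, it follows that $\eta=O(\epsilon^3)$. The right side of (17) thus equals $\epsilon^4Q(\xi_1)+O(\epsilon^5)$ on the curve.

On the other hand, the derivative of $\frac12|\zeta|^2$ along the curve itself has mean zero. The gradient of this function is $(\epsilon\xi_1,0)+O(\epsilon^2)$. Comparing the two derivatives and using (9) gives
$$\bar Q=-\Delta\operatorname{av}\langle u_2,s\rangle+\operatorname{av}\,\xi_1\cdot(K_1F_2+K_2\dot\xi_1).\tag{19}$$

**Step 4: Bounds uniform in the losses.** For each frequency $\nu$ above, we claim that
$$\sup_{\beta>0}\big|(\mathrm i\nu-S+2\beta\mathcal A^*\mathcal A)^{-1}\big|<\infty.\tag{20}$$
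Otherwise there are unit vectors $z_n\to z$ and $\beta_n\to\beta_\infty\in[0,\infty]$ with $(\mathrm i\nu-S+2\beta_n\mathcal A^*\mathcal A)z_n\to0$. Pairing with $z_n$ and taking real parts gives $\beta_n\|\mathcal Az_n\|^2\to0$.

If $\beta_\infty<\infty$, then $Sz=\mathrm i\nu z$, so $|\nu|$ is a singular value of $\bar B$. If $\beta_\infty=\infty$, then $z\in\ker\mathcal A$. Projecting the relation onto $\ker\mathcal A$ shows that $|\nu|$ is a singular value of $\Pi\bar B$. Both conclusions contradict nonresonance, because the $\nu_j$ are singular values of both matrices. This proves (20).

Let $k=|DK|+|D^2K|+|DN|$ at the origin, and $\bar k=k+k^2$. In this step, constants depend only on the weights and on $A_i,B_i$.

Put $\hat\xi=\frac12\mathcal A^+s$, where $\mathcal A^+$ is the pseudoinverse. Then $\beta\mathcal A^*s=(S-J)\hat\xi$, and (18) becomes
$$(\partial_t-J)(\xi_2+\hat\xi)=K_1\dot\xi_1+(\partial_t-S)\hat\xi .$$
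By (20), $\xi_2$ and $\dot\xi_2$ are $O(1+k)$. So is $F_2=\dot\xi_2-K_1\dot\xi_1$. Also $K_1,\mu_2=O(k)$ and $K_2=O(\bar k)$. The last term of (19) is therefore at most $C\bar k$ in absolute value.

Pairing (18) with $\xi_2$ and averaging gives
$$\beta\operatorname{av}\langle a_2,a_2+u_2\rangle=\operatorname{av}\,\xi_2\cdot K_1\dot\xi_1=O(\bar k).$$
By (10) and (7), $\operatorname{av}\langle u_2,s\rangle\ge c_0-C\bar k/\beta$.

Set $\kappa=2C\bar k/c_0$. By (19), $\bar Q$ is negative definite if $\min\{\beta,\Delta\}>\kappa$, and positive definite if $\min\{\beta,-\Delta\}>\kappa$. If $\mathcal Z=\{0\}$, Steps 3 and 4 are unnecessary and we take $\kappa=0$.

**Step 5: Convergence.** Suppose $\min\{\beta,\Delta\}>\kappa$, and define $\chi$ and $\mathcal L_\pm$ as in Appendix B. By (16) and (17), formula (12) holds with the extra term $-\sum_j\delta_j|\zeta_j|^2$ and an extra error $O(|\mu|(|\zeta|^4+M|\eta|^2))$. In a small neighborhood, therefore,
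$$\dot{\mathcal L}_+\le-c\mathcal D,\qquad \mathcal D:=\sum_j\delta_j|\zeta_j|^2+|\eta|^2+|\zeta|^4\ge c|\xi|^4 .$$
By (15) and (16),
$$|\dot\mu|\le C|\xi|\sqrt{\mathcal D}\le C'\frac{\mathcal D}{|\xi|}\le-C''\frac{d}{dt}\sqrt{\mathcal L_+}.$$
So the path of $\mu$ has length $O(|\xi(0)|)$ for as long as the orbit stays in the neighborhood. An orbit that starts close enough therefore never leaves it. It follows that $\mu$ converges and (4) holds.

**Step 6: The lazy limit.** Rescaling keeps $F$ and replaces $K,N$ with $K(\cdot/\rho),N(\cdot/\rho)$. Hence $\kappa=O(1/\rho)$, which settles the case $\Delta>0$.

Let $\Delta<0$. By Step 4, $\bar Q\ge c|\zeta|^4$ uniformly for large $\rho$. As $\rho\to\infty$, the system (13) and the coordinate changes of Step 2 converge with all derivatives. In the limit, $\delta_j\equiv0$ and $\dot\mu\equiv0$. For every $\rho$ we also have $b_j(0)=0$ and $\delta_j=O(|\mu|^2)$. Hence
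$$\delta_j\le o(1)|\mu|^2,\qquad|\dot\mu|\le o(1)\big(|\mu||\zeta|^2+\mathcal E\big)\qquad(\rho\to\infty).$$

Where $\mathcal L_--|\mu|^2$ is positive, we have $|\mu|\le|\zeta|$. For large $\rho$, its derivative there is at least $c|\xi|^4$. Orbits that start in this region leave a fixed neighborhood, so local convergence fails. ∎

## Appendix D: Proof of Theorem 3

**Part 1.** Linear independence makes the Jacobians of $y$ and $w$ surjective, so the solution is identifiable.

Let $\mathbf y$ and $\mathbf w$ collect the entries of the $y_i$ and $w_i$ in the vanishing coordinate. The real data do not contribute to the gradient of the corresponding column of $W$. Hence
$$\dot{\mathbf y}=K_G\operatorname{diag}(p_i\psi'(u_i))\,\mathbf w,\qquad\dot{\mathbf w}=-K_D\operatorname{diag}(p_i\phi'(u_i))\,\mathbf y .$$
Here $K_G,K_D\succ0$ are the Gram matrices of $(\Psi_i)$ and $(g_i)$, weighted by the relevant learning rates. The subspace on which only $\mathbf y,\mathbf w$ are nonzero lies in $\ker\mathcal A$ and is invariant under the linearized flow. So $\mathcal Z\neq\{0\}$.

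If $\psi=\phi$, both diagonal matrices equal one matrix $U$. Then
$$E=\mathbf y^{\mathsf T}K_G^{-1}\mathbf y+\mathbf w^{\mathsf T}K_D^{-1}\mathbf w$$
is conserved. It is positive almost everywhere and vanishes at every nearby equilibrium, so almost no orbit converges.

A gradient step of size $\tau$ increases $E$ by
$$\tau^2\big(\mathbf w^{\mathsf T}UK_GU\mathbf w+\mathbf y^{\mathsf T}UK_DU\mathbf y\big)\ge c\tau^2E$$
in a fixed neighborhood. Every run with $E>0$ therefore leaves that neighborhood.

For existence, choose a direction $e$ along which the $x_i$ are distinct. Order the points and choose thresholds with $t_1<e^{\mathsf T}x_1<t_2<e^{\mathsf T}x_2<\cdots$. Give the discriminator two copies of each neuron $(e^{\mathsf T}x-t_j)_+$, with output weights $1$ and $-1$. Then $f_\omega\equiv0$, and the $g_i$ are independent because the activation pattern is triangular. A single copy of the same layer, built on the $z_i$, gives independent $\Psi_i$. Finally, solve $V\Psi_i=x_i$.

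**Part 2.** Let $V_0$ and $W_0$ be the two rows and the two columns in question, and let $T=\mathbb E\,g_i\Psi_i^{\mathsf T}$. Keep all other parameters at the solution, and suppose $W_0V_0=0$.

The first discriminator layer then has the same output at $G_\theta(z_i)$ as at $x_i$, so all logits vanish. The real and generated contributions cancel in every discriminator gradient except that of $W_0$. The gradient passed to the hidden layers of the generator is proportional to $V_0^{\mathsf T}W_0^{\mathsf T}g_i=0$. The other rows of $V$ also have zero gradient, because $w=0$ at the solution.

With learning rates $\lambda_G,\lambda_D$, the only nonzero velocities are
$$\dot V_0=\lambda_GW_0^{\mathsf T}T,\qquad\dot W_0=-\lambda_DTV_0^{\mathsf T}.$$
Take unit vectors with $Te'=\nu e$ and $T^{\mathsf T}e=\nu e'$, where $\nu>0$. Let $r(t)\in\mathbb R^2$ move on a circle of any radius about the origin, with angular speed $\nu\sqrt{\lambda_G\lambda_D}$. Then
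$$V_0=r\,e'^{\mathsf T},\qquad W_0=\frac{e\,\dot r^{\mathsf T}}{\lambda_G\nu}$$
solve these equations, and $W_0V_0=0$ because $\dot r\perp r$. Since $Te'\ne0$, some $V_0\Psi_i$ is nonzero, so $P_{G_\theta}\ne P_r$. ∎

## Appendix E: Proof of Theorem 4

**Negative $H$ gives convergence.** By (8), $\frac{d}{dt}\frac12|\xi|^2=\mathbb EH(a_i,u_i)$. Suppose $H<0$ on the range of the logits, except at the origin. Then the ball is invariant. By LaSalle's principle [13], each orbit approaches an invariant set on which this derivative vanishes, that is, on which $a=u=0$. There $F=S\xi$, so any nonzero orbit in that set would be silent. Hence $\xi\to0$.

**Positive $H$ gives a spurious equilibrium.** Suppose $H>0$ at some point of $[-b,b]^2$. Put $H_1(a,u)=(u-a)\psi'(u)$. Consider the vectors $(H_1,H)$ at four points:

- the given point, where $H>0$;
- a point $(t,t)$ with $t\ne0$ small, where $H_1=0$ and $H<0$;
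- the two points $(0,\pm\epsilon)$, where $(H_1,H)=(\pm\epsilon,0)+O(\epsilon^2)$.

For small $\epsilon$, these vectors positively span the plane. So there are positive weights on the four points with $\mathbb EH_1=\mathbb EH=0$.

We can also arrange that $\mathbb E(u-a)\ne0$. The functions $H_1$, $H$ and $u-a$ are linearly independent on the square, because only $H$ is nonzero on the diagonal and $\psi'$ is not constant. Add a fifth point so that the five vectors $(H_1,H,u-a)$ span $\mathbb R^3$. One of $(0,0,\pm1)$ is a combination of them with nonnegative fifth coefficient. Add a small multiple of this combination to the weights if needed, and normalize.

Call the resulting points $(a_i,u_i)$. Take scalar $q,v$, with $A_i=a_i$ and $B_i=u_i-a_i$. This is the model with data $A_i$, generated points $A_i+B_iq$ and logit $vx$. It has $\mathcal Z=\{0\}$, since $\bar B\ne0$ and some $A_i\ne0$. Yet
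$$F(1,1)=\big(\mathbb EH_1,\ \mathbb E(H-H_1)\big)=0 .$$
So the ball $|\xi|\le\sqrt2$ contains an equilibrium that is not a solution. All logits on that ball lie in $[-4b,4b]$.

**Part 1.** The quadratic part of $H$ is $-\beta(a^2+u^2)+\gamma u(u-a)$. It is negative definite if $(\gamma/\beta+2)^2<8$ and indefinite if $(\gamma/\beta+2)^2>8$. We have $\gamma/\beta=\alpha_D/\alpha_G$ in the saturating case and $\gamma/\beta=-\alpha_D/\alpha_G$ in the NS case. The two preceding arguments give the claim.

**Part 2.** By (1),
$$(\log\phi_\alpha')'(t)=\sigma(-t)+(1/\alpha-1)\sigma(t),$$
so $\phi_\alpha$ is strictly convex for $\alpha\le1$. Also, $\phi'_\alpha(t)$ increases with $1/\alpha$ for $t>0$ and decreases with it for $t<0$. Hence $\phi_\alpha(t)$ is nondecreasing in $1/\alpha$ for every $t$.

In the NS case with $\alpha_D\le\alpha_G\le1$, the function $\phi$ is convex and $\psi$ is concave. Therefore
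$$(u-a)\psi'(u)\le\psi(u)-\psi(a),\qquad\psi(u)\le u\le u\phi'(u),\qquad a\phi'(-a)\le-\phi(-a)\le\psi(a).$$
Adding these gives $H\le0$. By strict convexity, equality holds only at the origin, so training converges globally.

In every other case, $H$ is positive somewhere. If the generator is saturating, or if $\alpha_G>1$, then $u\phi'(u)$ and $u\psi'(u)$ tend to zero as $u\to-\infty$. Hence $H(1,u)\to\phi'(-1)>0$.

The remaining case is NS with $\alpha_G<\alpha_D$. As $t\to\infty$, $\phi'_\alpha(t)$ is comparable to $e^{(1/\alpha-1)t}$. Thus
$$H(-t-1,-t)\ge\phi'_{\alpha_G}(t)-(t+1)\phi'_{\alpha_D}(t+1)>0$$
for large $t$. In both cases the construction above gives a spurious equilibrium. ∎
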